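# A Perturbed Stochastic Proximal Subgradient Method for Tame Weakly Convex-Concave Minimax Optimization: Local Optimality without Nondegeneracy and the Sharp Noise Exponent

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study stochastic minimax problems on compact convex domains. The objective is Lipschitz, possibly nonsmooth, weakly convex in $x\in\Re^n$ and concave in $y$, and it is accessed through bounded unbiased stochastic subgradients. We run the stochastic approximation proximal subgradient method with stagewise constant step sizes $\alpha_k\asymp k^{-a}$ in $x$ and $\alpha_k^{1/4}$ in $y$, where $8/9<a<1$. Gaussian noise of variance $2\alpha_k\tau_k$, with $\tau_k\asymp k^{-t}$, is added to the $x$-step. If the problem is semialgebraic, or more generally definable, and $0<t<(1-a)/n$, then the iterates almost surely approach a connected set of local minimizers of the max-function. No strict saddle, active manifold or genericity assumption is made. The exponent is sharp: for every $t>(1-a)/n$ there is a polynomial problem on which the iterates converge to a nonminimizer with positive probability. Without definability, the conclusion holds for $0<t<(1-a)/(2n-1)$ if the max-function has finitely many critical values. If, in these ranges of $t$, the problem has finitely many stationary points, the averaged iterates converge almost surely to a local minimax point in the sense of Jin, Netrapalli and Jordan. The main tool is a comparison of the method with a Langevin diffusion over polynomially long times.

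**Key words**: nonconvex-concave minimax optimization, stochastic approximation, proximal subgradient method, local minimax point, degenerate critical point, Langevin diffusion.

**AMS subject classification**: 90C15, 90C26, 90C47, 62L20

## 1 Introduction

This paper concerns the stochastic minimax problem
$$\min_{x\in\Re^n}\max_{y\in\Re^m}\big\{\phi(x,y)=\vartheta(x)+\mathbb E[F(x,y,\xi)]-\omega(y)\big\},\tag{1.1}$$
where $\vartheta$ and $\omega$ are proper lower semicontinuous convex functions with domains $X$ and $Y$. Write
$$f(x,y)=\mathbb E[F(x,y,\xi)],\qquad \Phi(x)=\max_{y\in Y}\phi(x,y).$$
The function $f$ is concave in $y$, only weakly convex in $x$, and need not be differentiable.

Following [19], $(\bar x,\bar y)\in X\times Y$ is a *local minimax point* if there is a function $h$ with $h(\delta)\to0$ as $\delta\downarrow0$ such that
$$\phi(\bar x,y)\le\phi(\bar x,\bar y)\le\max\{\phi(x,y'):y'\in Y,\ \|y'-\bar y\|\le h(\delta)\}\tag{1.2}$$
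for all small $\delta$ and all $(x,y)\in X\times Y$ with $\|x-\bar x\|\le\delta$ and $\|y-\bar y\|\le\delta$. By concavity, $\bar x$ is then a local minimizer of $\Phi$. Conversely, a local minimizer of $\Phi$ with a unique multiplier gives a local minimax point (Corollary 2.1). Local minimax points need not exist in general (Remark 2.2), so our primary targets are the local minimizers of $\Phi$.

### 1.1 Special Cases

**Weakly convex minimization.** If $Y$ is a single point, (1.1) is a regularized stochastic minimization problem.

**Worst-group risk.** If $Y$ is a simplex and $f(x,y)=\sum_iy_if_i(x)$, then $\Phi=\vartheta+\max_if_i$. This function is typically nonsmooth even when the risks $f_i$ are smooth.

**Conic optimization with a nonconvex objective.** Let $f_0$ be weakly convex and $\kappa_f$-Lipschitz on a set $X$ of diameter $R$. Consider minimizing $f_0$ subject to the expectation constraint $g_0(x)\in\mathcal K$. As in [10], let $g_0$ be Lipschitz and convex with respect to the closed convex cone $\mathcal K$, and let $\mathcal K$ contain the ball of radius $\varepsilon_0$ around $g_0(\hat x)$ for some $\hat x\in X$. Take
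$$f=f_0+\langle y,g_0\rangle,\qquad Y=\{y\in\mathcal K^\circ:\|y\|\le\Lambda\},$$
with $\vartheta$ and $\omega$ the indicator functions. Then $\Phi=f_0+\Lambda\,{\rm dist}(g_0,\mathcal K)$. If $\Lambda>\kappa_fR/\varepsilon_0$, moving from an infeasible point towards $\hat x$ decreases $\Phi$. Hence local minimizers of $\Phi$ are local solutions of the conic problem.

### 1.2 Motivation and Contributions

Dai, Wang and Zhang [10] analyzed the stochastic approximation proximal subgradient (SAPS) method for convex-concave problems (1.1). They closed by asking how it can be used to find solutions, in the sense of [19], of stochastic nonsmooth nonconvex-concave problems.

There are two obstacles. Without strong concavity, the variable $y$ may oscillate forever. Moreover, $\Phi$ may have spurious critical points with no negative curvature, whose only exit is a thin curve along a kink. The usual theory of saddle avoidance removes such points by assumption or by perturbing the problem. We keep the problem as it is and determine how much noise is needed to escape from all of them.

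We use the following assumptions, in which $\rho>0$.

- **(A1)** The samples $\xi_1,\xi_2,\ldots$ are i.i.d. The vectors $\zeta_1,\zeta_2,\ldots$ are i.i.d. standard Gaussian in $\Re^n$ and independent of the samples.
- **(A2)** $X$ and $Y$ are compact and $X$ has nonempty interior. The functions $\vartheta$, $\omega$, $f$ are Lipschitz on $X$, $Y$, $X\times Y$. The function $f(\cdot,y)+\frac\rho2\|\cdot\|^2$ is convex and $f(x,\cdot)$ is concave.
- **(A3)** The oracle $(G_x,G_y)(z,\xi)$ is Borel and bounded. Its mean $(g_x,g_y)(z)$ at $z=(x,y)\in X\times Y$ satisfies, for all $x'\in X$ and $y'\in Y$,
$$f(x',y)\ge f(z)+\langle g_x,x'-x\rangle-\tfrac\rho2\|x'-x\|^2,\qquad f(x,y')\le f(z)+\langle g_y,y'-y\rangle.$$

Some results need one of two further conditions.

- **(B1)** $\Phi$ has finitely many critical values.
- **(B2)** $\Phi$ is definable in an o-minimal expansion of the real field ("tame").

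Condition (B2) holds when $\phi$ is semialgebraic, and it implies (B1) by Lemma A.5. Throughout, we put
$$\kappa=n\ \text{ if (B2) holds},\qquad \kappa=2n-1\ \text{ otherwise}.$$

Our contributions, all under (A1)–(A3), are the following.

- We show that two-timescale SAPS with Gaussian perturbations stays close to a process whose law is close in total variation to that of a Langevin diffusion for a Moreau envelope of $\Phi$ (Proposition 2.1). This gives a finite-horizon local optimality guarantee with no further assumption (Theorem 2.1).

- Under (B1), we prove almost sure convergence to a connected set of local minimizers of $\Phi$, provided that the noise level satisfies $\tau_k\log k\to0$ and $k^{1-a}\tau_k^\kappa\to\infty$ (Theorem 2.2). In particular, *spurious critical points of a tame problem are avoided however degenerate they are*. If there are finitely many stationary points, the averaged iterates converge to a local minimax point (Corollary 2.1). This answers the question of [10] for weakly convex-concave problems with finitely many stationary points, a class that contains almost every linear perturbation of every problem satisfying (A2).

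- We prove that the exponent $n$ cannot be lowered, even for polynomials that are linear in $y$ (Theorem 3.1). Thus, for $\tau_k\asymp k^{-t}$ and tame problems, *the threshold is exactly $t=(1-a)/n$*. We do not decide the case of equality.

These results describe where the method goes. They do not give a complexity polynomial in $n$, and even recognizing a local minimizer is co-NP-hard [27].

### 1.3 Related Work

**Nonconvex-concave problems.** Complexity bounds for approximate first-order stationarity appear in [6, 23, 26, 30, 32]. Such stationarity does not distinguish local minimizers from spurious critical points. Fiez et al. [15] prove convergence to local minimax equilibria for smooth unconstrained games that are strongly concave, or satisfy a Polyak–Łojasiewicz condition, in $y$, under nondegeneracy assumptions. Chae et al. [9] study local stability for smooth problems.

**Avoidance of spurious critical points.** The classical results [7, 28] concern linearly unstable points of smooth dynamics. The closest nonsmooth results are those of Davis, Drusvyatskiy and Jiang [12] and of Bianchi, Hachem and Schechtman [4]. They prove that the stochastic subgradient method avoids *active strict saddles*. They deduce convergence to local minimizers for *almost every linear tilt* of a definable regular function, which is assumed weakly convex in [4]. The noise assumptions are relaxed in [29], and counterexamples outside this setting are given in [22, 24]. These works use square-summable perturbations, for which Theorem 3.1 shows that our scheme fails on some polynomial. To our knowledge, Theorem 2.2 is new even when $Y$ is a single point.

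**Langevin methods.** Logarithmic cooling leads to global minimizers of smooth functions [16, 18]. Holley, Kusuoka and Stroock [18] bound the spectral gap by a path argument, and we use the same idea. For smooth functions, hitting times are studied in [33] and the long-run law of constant-step stochastic gradient descent in [1]. Comparisons with diffusions are developed in [8, 31], and Moreau smoothing for sampling in [13].

Our proofs also borrow the Moreau envelope argument of [11], the block argument of [26], the upcrossing argument of [3], the feedback coupling of [20] and the truncation method of [5].

### 1.4 Organization and notations

**Organization.** Section 2 presents the method and its convergence analysis. Section 3 proves sharpness, and Section 4 contains some discussion. Standard facts are collected in the Appendix.

**Notations.** The number $M$ bounds the oracle and the Lipschitz constants of $\vartheta,\omega,f,\phi$. The letter $C$ denotes positive constants that may depend on the problem and on $a$, but not on the stage, the noise level or the starting point. We write $B(x,r)$ for a closed ball and $h_S$ for the Lebesgue mean of $h$ over $S$.

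For $x\in X$, the set $\partial\Phi(x)$ consists of the vectors $v$ such that
$$\Phi(x')\ge\Phi(x)+\langle v,x'-x\rangle-\tfrac\rho2\|x'-x\|^2\quad\text{for all }x'\in X.$$
The point $x$ is *critical* if $0\in\partial\Phi(x)$. Fix a ball $B(x_c,r_0)\subset X$. Testing the subgradient inequality at $x_c+r_0v/\|v\|$ gives
$$\langle v,x-x_c\rangle\ge r_0\|v\|-C\quad\text{for }v\in\partial\Phi(x)\text{ or }v\in\partial\vartheta(x).\tag{1.3}$$

For $0<\lambda\le1/(2\rho)$, let
$$\Phi_\lambda(u)=\min_{x\in X}\Big\{\Phi(x)+\frac1{2\lambda}\|x-u\|^2\Big\},$$
and let $p_\lambda(u)$ be the minimizer. The map $p_\lambda$ is $2$-Lipschitz, and $\nabla\Phi_\lambda(u)=(u-p_\lambda(u))/\lambda\in\partial\Phi(p_\lambda(u))$; see [11]. For $\lambda=1/(2\rho)$ we write $V=\Phi_\lambda$ and $p=p_\lambda$. The functions $V$ and $\Phi$ have the same critical points, namely the fixed points of $p$, and they agree there.

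## 2 Perturbed Stochastic Approximation Proximal Subgradient Method

Fix $a\in(8/9,1)$. The indices $2^j\le k<2^{j+1}$ form a *stage* of length $N_k=2^j$. Put
$$\alpha_k=N_k^{-a},\qquad \beta_k=\alpha_k^{1/4},$$
and let the *temperature* $\tau_k\in(0,1]$ be deterministic and constant on each stage.

**Algorithm 1** (Perturbed SAPS method)

1. Choose $z^1=(x^1,y^1)\in X\times Y$ and set $k=1$.
2. Draw $\xi_k$ and $\zeta_k$, and compute
$$\begin{aligned}x^{k+1}&={\rm Prox}_{\alpha_k\vartheta}\big(x^k-\alpha_kG_x(z^k,\xi_k)+\sqrt{2\alpha_k\tau_k}\,\zeta_k\big),\\ y^{k+1}&={\rm Prox}_{\beta_k\omega}\big(y^k+\beta_kG_y(z^k,\xi_k)\big).\end{aligned}\tag{2.1}$$
3. Increase $k$ by one and return to Step 2.

With equal step sizes and no perturbation, (2.1) is the update of [10]. We use the abbreviations
$$\begin{gathered}d_k=-\alpha_kG_x(z^k,\xi_k)+\sqrt{2\alpha_k\tau_k}\,\zeta_k,\qquad \chi_k=d_k+\alpha_kg_x(z^k),\\ b_k=\|d_k\|+M\alpha_k,\qquad e_k=\Phi(x^k)-\phi(z^k)\ge0.\end{gathered}$$
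Given the past, $\chi_k$ has mean zero and $b_k^2$ has mean at most $C\alpha_k$.

**Lemma 2.1.** *Let (A1)–(A3) hold. Then $\|x^{k+1}-x^k\|\le b_k$, and for all $x\in X$,*
$$\|x^{k+1}-x\|^2\le(1+\rho\alpha_k)\|x^k-x\|^2+2\alpha_k[\phi(x,y^k)-\phi(z^k)]+2\langle\chi_k,x^k-x\rangle+b_k^2.\tag{2.2}$$
*Over a stage with parameters $N,\alpha,\beta$, started at any point,*
$$\sum_k\mathbb E[e_k]\le CN\beta.\tag{2.3}$$

**Proof.** Put $\delta=\|x^{k+1}-x^k\|$. Strong convexity of the proximal subproblem and the Lipschitz continuity of $\vartheta$ give
$$\|x^{k+1}-x\|^2\le\|x^k-x\|^2+2\langle d_k,x^k-x\rangle+2\alpha_k[\vartheta(x)-\vartheta(x^k)]+2b_k\delta-\delta^2.$$
We have $2b_k\delta-\delta^2\le b_k^2$. Taking $x=x^k$ gives $\delta\le b_k$, and (A3) gives (2.2).

Split the stage into blocks of length at most $\lceil\beta^{-2}\rceil$. Since $N\beta^2\ge1$, at most $2N\beta^2$ blocks are needed. Condition on the start $k$ of a block, and let $y'$ maximize $\phi(x^k,\cdot)$. For $l$ in the block, (2.2) with $x=x^k$ and the boundedness of $X\times Y$ give
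$$\mathbb E\|x^l-x^k\|^2\le C\alpha\beta^{-2}=C\beta^2.$$
The proximal inequality for the $y$-step gives
$$2\beta\,\mathbb E[\phi(x^l,y')-\phi(z^l)]\le\mathbb E\|y^l-y'\|^2-\mathbb E\|y^{l+1}-y'\|^2+C\beta^2.$$
Moreover $e_l\le\phi(x^l,y')-\phi(z^l)+2M\|x^l-x^k\|$. Hence the sum of $\mathbb E[e_l]$ over the block is at most $C/\beta$. Summing over the blocks proves (2.3). $\Box$

### 2.1 Comparison with a Langevin diffusion

In this subsection and the next we fix one stage and drop the subscripts of its parameters. We number its steps $k=0,\ldots,N-1$ and regard $z^0$ as given. Put
$$T=N\alpha=N^{1-a},\qquad\lambda=\beta^3,\qquad U=\Phi_\lambda,\qquad\varepsilon_N=N^{1-9a/8}\sqrt{\log N}.$$
We assume that $N$ is large and that $\tau\ge1/T$. Then $\varepsilon_N\to0$ as $N\to\infty$, and
$$\beta T\log N\le\tau\varepsilon_N^2,\qquad \lambda\le\tau\varepsilon_N^2.\tag{2.4}$$

Let $W$ be a standard Brownian motion in $\Re^n$, and let $\upsilon$ be independent of it and uniform on $B(x_c,r_0)$. Let $L$ solve
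$$dL_s=-\nabla U(L_s)\,ds+\sqrt{2\tau}\,dW_s,\qquad L_0=(1-\alpha)x^0+\alpha\upsilon.\tag{2.5}$$

Driving $L$ and the iterates with the same noise is not enough, since their distance may grow exponentially in $T$. We therefore add a feedback term to the diffusion and pay for it with a change of measure.

**Proposition 2.1.** *Let (A1)–(A3) hold. One can construct the iterates together with a continuous process $\hat L$ such that*

(a) $\mathbb E\int_0^T\|x^{\lfloor s/\alpha\rfloor}-\hat L_s\|^2ds\le C\tau\varepsilon_N^2$;

(b) ${\rm Prob}\{\max_{0\le k\le N}\|x^k-\hat L_{k\alpha}\|\ge\sqrt\tau\}\le C\varepsilon_N^2$;

(c) *the laws of $\hat L$ and $L$ on $[0,T]$ are within $C\varepsilon_N$ in total variation.*

**Proof.** Take $W$ and $\upsilon$ independent of the samples. Let $I_k=[k\alpha,(k+1)\alpha]$ and $\zeta_k=(W_{(k+1)\alpha}-W_{k\alpha})/\sqrt\alpha$. Define $\hat L_0=L_0$ and
$$d\hat L_s=\big[-\nabla U(\hat L_s)+8\rho(x^k-\hat L_s)\big]ds+\sqrt{2\tau}\,dW_s,\qquad s\in I_k.$$

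Write $x^{k+1}=x^k+d_k-\alpha\varsigma_k$ with $\varsigma_k\in\partial\vartheta(x^{k+1})$. For $s\in I_k$ put
$$x(s)=x^k+\sqrt{2\tau}(W_s-W_{k\alpha})-(s-k\alpha)\big(G_x(z^k,\xi_k)+\varsigma_k\big),\qquad D_s=x(s)-\hat L_s.$$
Let $v_s=\nabla U(\hat L_s)$ and $P_s=p_\lambda(\hat L_s)$, so that $\hat L_s=P_s+\lambda v_s$. Let $\Delta_k=G_x(z^k,\xi_k)-g_x(z^k)$. The Brownian terms cancel in $D$. Hence $D$ is absolutely continuous, with
$$\dot D_s=v_s-g_x(z^k)-\varsigma_k-\Delta_k-8\rho(x^k-\hat L_s).$$

Define
$$o_k=\sqrt{2\tau}\sup_{s\in I_k}\|W_s-W_{k\alpha}\|+M\alpha,\qquad E_k=\lambda(1+\|\varsigma_k\|^2)+o_k^2/\lambda.$$
By Lemma 2.1, $\|x^{k+1}-x^k\|\le2o_k$, $\alpha\|\varsigma_k\|\le3o_k$ and $\|x(s)-x^k\|\le4o_k$.

*Firstly, we derive a contraction inequality.* The three subgradient inequalities are
$$\begin{aligned}\langle v_s,x^k-P_s\rangle&\le\Phi(x^k)-\Phi(P_s)+\tfrac\rho2\|x^k-P_s\|^2,\\ \langle g_x(z^k),P_s-x^k\rangle&\le f(P_s,y^k)-f(z^k)+\tfrac\rho2\|x^k-P_s\|^2,\\ \langle\varsigma_k,P_s-x^{k+1}\rangle&\le\vartheta(P_s)-\vartheta(x^{k+1}).\end{aligned}$$
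Since $\phi(P_s,y^k)\le\Phi(P_s)$, the right-hand sides add up to at most $e_k+2Mo_k+\rho\|x^k-P_s\|^2$. Substituting $D_s=(x^k-P_s)+(x(s)-x^k)-\lambda v_s$, we obtain
$$\begin{aligned}\langle D_s,v_s-g_x(z^k)-\varsigma_k\rangle\le{}&e_k+\rho\|x^k-P_s\|^2-\lambda\|v_s\|^2\\&+Co_k\|v_s\|+C(1+\|\varsigma_k\|)(o_k+\lambda\|v_s\|).\end{aligned}$$
We also have
$$\|x^k-P_s\|^2\le3\|D_s\|^2+48o_k^2+3\lambda^2\|v_s\|^2,\qquad -8\rho\langle D_s,x^k-\hat L_s\rangle\le-4\rho\|D_s\|^2+Co_k^2.$$
For large $N$, Young's inequality therefore gives
$$\langle D_s,\dot D_s\rangle\le e_k+CE_k-\rho\|D_s\|^2-\tfrac\lambda2\|v_s\|^2-\langle D_s,\Delta_k\rangle.$$

We integrate over $I_k$ and replace $\langle D_s,\Delta_k\rangle$ by $\langle D_{k\alpha},\Delta_k\rangle$. Since $\alpha\le\lambda$, the error is at most
$$2M\alpha\int_{I_k}\|\dot D_s\|ds\le\int_{I_k}\Big(\tfrac\rho2\|D_s\|^2+\tfrac\lambda2\|v_s\|^2+CE_k\Big)ds.$$
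Thus
$$\|D_{(k+1)\alpha}\|^2+\rho\int_{I_k}\|D_s\|^2ds\le\|D_{k\alpha}\|^2+C\alpha(e_k+E_k)-2\alpha\langle D_{k\alpha},\Delta_k\rangle.\tag{2.6}$$
The last term has conditional mean zero.

*Secondly, we sum the errors.* By (1.3),
$$\|x^k+d_k-x_c\|^2\ge\|x^{k+1}-x_c\|^2+2\alpha(r_0\|\varsigma_k\|-C).$$
The left-hand side has mean at most $\mathbb E\|x^k-x_c\|^2+C\alpha$. Summing gives $\sum_k\alpha\mathbb E\|\varsigma_k\|\le CT$. Next,
$$\|\varsigma_k\|^2\le3\alpha^{-1/2}(\log N)\|\varsigma_k\|+9\alpha^{-2}o_k^2\,\mathbf 1\{o_k>\sqrt\alpha\log N\},$$
and the last term has bounded mean by the Gaussian tail bound. Finally, $\mathbb E[o_k^2]\le C\alpha$ and $\lambda\alpha^{-1/2}=\alpha/\lambda=\beta$. Together with (2.3) and (2.4), these estimates give
$$\sum_k\alpha\,\mathbb E[e_k+E_k]\le C\beta T\log N\le C\tau\varepsilon_N^2.$$

*Finally, we draw the conclusions.* We have $\|D_0\|\le C\alpha$. Summing (2.6) and using $\|x^k-\hat L_s\|\le\|D_s\|+4o_k$ proves (a). Summing (2.6) up to the first $k$ with $\|D_{k\alpha}\|^2\ge\tau$ proves (b).

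The process $\hat L$ solves (2.5) with $W$ replaced by
$$W+\frac{8\rho}{\sqrt{2\tau}}\int_0^\cdot(x^{\lfloor s/\alpha\rfloor}-\hat L_s)\,ds.$$
Apply Lemma A.1 conditionally on $\upsilon$. By (a), the relative entropy of the law of $\hat L$ with respect to that of $L$ is at most $C\varepsilon_N^2$. Pinsker's inequality proves (c). $\Box$

### 2.2 Finite-horizon analysis

For $x\in X$, let $\mathcal C_\tau(x)$ be the connected component of $\{x'\in X:\Phi(x')<\Phi(x)+\tau\}$ that contains $x$. It is open in $X$ and path connected. The function $\Phi$ attains its minimum over $\mathcal C_\tau(x)$, and it does so at a local minimizer. For $\eta>0$ define
$$\mathcal M(\tau,\eta)=\Big\{x\in X:\ \Phi(x)-\min_{\mathcal C_\tau(x)}\Phi<\eta\Big\}.$$
From a point of this set, no path can descend by $\eta$ without first climbing by $\tau$.

**Proposition 2.2.** *Let (A2) hold, and let $\mathcal B$ be the set of points at distance more than $2\tau$ from $\mathcal M(\tau,\eta)$. Then, with $C$ independent of $\eta$,*
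$$\mathbb E\int_0^T\mathbf 1\{L_s\in\mathcal B\}\,ds\le C\big(\tau^{-\kappa}+T\tau^{-n}e^{-\eta/\tau}+T\varepsilon_N\big).$$

**Proof.** Let $X^+=X+B(0,\sqrt{\lambda\tau})$. By (1.3), $\langle\nabla U(x),x-x_c\rangle\ge r_0\|\nabla U(x)\|-C$ for all $x$. Itô's formula for $\|L_s-x_c\|^2$ therefore gives $\mathbb E\int_0^T\|\nabla U(L_s)\|ds\le CT$. Outside $X^+$ we have $\|\nabla U\|\ge\sqrt{\tau/\lambda}$. By (2.4), the expected time spent there is at most $CT\varepsilon_N$.

Let $\mathcal N$ be a maximal $\tau$-separated subset of $X$, so that $|\mathcal N|\le C\tau^{-n}$. For $w\in\mathcal N$ put $Q_w=X^+\cap B(w,4\tau)$. These cells are convex, and each point lies in at most $C$ of them. The cell $Q_w$ contains $X\cap B(w,\tau)$, which has volume at least $\tau^n/C$. Since $\Phi$ is Lipschitz and $\lambda\le\tau$,
$$|U-\Phi(w)|\le C\tau\quad\text{on }Q_w.\tag{2.7}$$

The cells with $w\notin\mathcal M(\tau,\eta)$ cover $\mathcal B\cap X^+$. Introduce the measure
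$$\nu(\cdot)=\mathbb E\int_0^\infty e^{-s/T}\mathbf 1\{L_s\in\cdot\}\,ds,$$
which has mass $T$. It suffices to prove that each such cell satisfies
$$\nu(Q_w)\le C\big(\tau^{n-\kappa}+Te^{-\eta/\tau}\big).\tag{2.8}$$

Fix such a $w$, and add a constant to $\Phi$ so that $\Phi(w)=0$. There is a path in $\{\Phi<\tau\}$ from $w$ to a point where $\Phi\le-\eta$. Sample the path at points at most $\tau$ apart, replace them by nearest points of $\mathcal N$, and erase loops. This gives distinct points $w=w_0,\ldots,w_\ell$ with
$$\|w_{i+1}-w_i\|\le3\tau,\qquad\Phi(w_i)\le C\tau,\qquad\Phi(w_\ell)\le-\eta+C\tau.$$
In all cases $\ell+1\le C\tau^{-n}$. Under (B2) the path can be chosen of bounded length, by Lemma A.5, and then $\ell+1\le C/\tau$. So in both cases $(\ell+1)\tau\le C\tau^{n-\kappa}$. Write $Q_i=Q_{w_i}$.

Let $u$ be the density of $\nu$ with respect to $\pi=e^{-U/\tau}dx$. For $\mu>0$ put $h=\min\{u,\mu\}$. Testing (A.1) with $h$ gives
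$$\tau\int\|\nabla h\|^2d\pi\le\mu.$$
This bound does not depend on the starting point. By (2.7), $e^{-U/\tau}\ge1/C$ on every $Q_i$, so
$$\sum_i\|\nabla h\|^2_{L^2(Q_i)}\le C\mu/\tau.$$

Consecutive cells both contain $X\cap B(w_i,\tau)$. Apply Lemma A.3 along the chain, and then the Cauchy–Schwarz inequality. With $r=2+2/n$, we obtain
$$\Big(\frac1{|Q_0|}\int_{Q_0}|h-h_{Q_\ell}|^r\,dx\Big)^{1/r}\le C\tau^{1-n/2}\sum_{i=0}^\ell\|\nabla h\|_{L^2(Q_i)}\le C\sqrt{\tau^{-\kappa}\mu}.\tag{2.9}$$

On $Q_\ell$ we have $e^{-U/\tau}\ge e^{\eta/\tau}/C$. Since $\nu(Q_\ell)\le T$, it follows that
$$h_{Q_\ell}\le u_{Q_\ell}\le\mu_1:=CT\tau^{-n}e^{-\eta/\tau}.$$
Put $\mu_0=\tau^{-\kappa}+2\mu_1$. If $\mu\ge\mu_0$, then $h-h_{Q_\ell}\ge\mu/2$ on $\{u\ge\mu\}$, and (2.9) gives
$$|Q_0\cap\{u\ge\mu\}|\le C|Q_0|(\mu_0/\mu)^{r/2}.$$
Since $r>2$, integration in $\mu$ yields $u_{Q_0}\le C\mu_0$. By (2.7), $\nu(Q_0)\le C\tau^n\mu_0$, which is (2.8). $\Box$

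**Theorem 2.1.** *Let (A1)–(A3) hold. Run a stage of length $N\ge2$ from any point, with $N^{a-1}\le\tau\le1$. Let $k$ be uniform over the stage and independent of the run. Then for every $\eta>0$,*
$${\rm Prob}\big\{{\rm dist}(x^k,\mathcal M(\tau,\eta))>3\tau\big\}\le C\big(N^{a-1}\tau^{-\kappa}+\tau^{-n}e^{-\eta/\tau}+\varepsilon_N\big).$$

**Proof.** By enlarging $C$ we may assume that $N$ is large. Let $S$ be uniform on $[0,T]$ and put $k=\lfloor S/\alpha\rfloor$. The event in question implies that $\|x^k-\hat L_S\|>\tau$ or $\hat L_S\in\mathcal B$. By Proposition 2.1(a), the first alternative has probability at most $C\varepsilon_N^2/(T\tau)\le C\varepsilon_N^2$. Propositions 2.1(c) and 2.2 bound the probability of the second. $\Box$

### 2.3 Almost sure convergence analysis

Under (B1), fix $\gamma>0$ smaller than the distance between any two distinct critical values. For a critical value $c$, call a connected component $\mathcal W$ of $\{x\in X:\Phi(x)<c+\gamma\}$ a *well* if $\min_{\mathcal W}\Phi=c$. Its *bottom* is $\{x\in\mathcal W:\Phi(x)=c\}$. Every point of a bottom is a local minimizer of $\Phi$.

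**Lemma 2.2.** *Let (A2) and (B1) hold. There are finitely many wells, and their bottoms are compact and connected. If $0<\tau,\eta<\gamma/2$, then every $x\in\mathcal M(\tau,\eta)$ lies in a well $\mathcal W$ with $\Phi(x)<\min_{\mathcal W}\Phi+\eta$.*

**Proof.** Let $c$ be a critical value, let $\mathcal W$ be any component of $\{\Phi<c+\gamma\}$, and let $0<h<\gamma$. We claim that $\mathcal W\cap\{\Phi<c+h\}$ is connected.

The convex function $\Phi+\rho\|\cdot-x\|^2$ is at most $\Phi(x)$ at both $x$ and $p(x)$. Hence $\Phi\le\Phi(x)$ on the segment between them, and $p(\mathcal W)\subset\mathcal W$. Moreover,
$$\Phi(p(x))\le\Phi(x)-\rho\|x-p(x)\|^2,$$
and $\|x-p(x)\|$ is bounded away from zero on the compact set $\{c+h\le\Phi\le c+\gamma\}$. So some iterate $p^i$ maps $\mathcal W$ onto a connected subset of $\mathcal W\cap\{\Phi<c+h\}$. Each point $x$ of the latter set is joined, within it, to $p^i(x)$ by the segments above. This proves the claim.

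A bottom is the decreasing intersection of the closures of these sets as $h\downarrow0$. It is therefore compact and connected. Wells with the same $c$ are disjoint, and each contains $X\cap B(x,\gamma/(2M))$ for some $x\in X$. So there are finitely many wells.

Now let $x\in\mathcal M(\tau,\eta)$. The number $c=\min_{\mathcal C_\tau(x)}\Phi$ is a critical value, and $h=\Phi(x)+\tau-c$ lies in $(0,\gamma)$. Let $\mathcal W$ be the component of $\{\Phi<c+\gamma\}$ containing $x$. By the claim, $\mathcal W\cap\{\Phi<c+h\}=\mathcal C_\tau(x)$. Hence $\min_{\mathcal W}\Phi=c$, and $\mathcal W$ is the required well. $\Box$

**Lemma 2.3.** *Let (A1)–(A3) and (B1) hold, and let $\tau_k\log k\to0$. Almost surely, $\sum_k\alpha_ke_k<\infty$, $b_k^2=o(\alpha_k)$, and $V(x^k)$ converges to a critical value.*

**Proof.** By (2.3), a stage of length $N$ contributes at most $CN^{1-5a/4}$ to $\mathbb E\sum_k\alpha_ke_k$. These terms are summable over the stages. Since $\|\zeta_k\|^2=O(\log k)$ almost surely, we also have $b_k^2=o(\alpha_k)$.

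Put $p_k=p(x^k)$. Then
$$V(x^{k+1})\le\Phi(p_k)+\rho\|x^{k+1}-p_k\|^2,\qquad\Phi(x^k)-\Phi(p_k)\ge\tfrac32\rho\|x^k-p_k\|^2.$$
Using (2.2) with $x=p_k$, we obtain
$$V(x^{k+1})\le V(x^k)-\tfrac12\alpha_k\|\nabla V(x^k)\|^2+m_k+2\rho\alpha_ke_k+\rho b_k^2,$$
where $m_k=\langle\chi_k,\nabla V(x^k)\rangle$.

Let $\bar\tau_k=\sup_{l\ge k}(\tau_l+\alpha_l)$, so that $\bar\tau_k\log k\to0$. For $i\ge k$ and real $\theta$, the conditional mean of $e^{\theta m_i}$ is at most $\exp(C\theta^2\alpha_i\bar\tau_k)$. Given $\epsilon>0$, take $\theta=\epsilon/(C\bar\tau_k)$. The maximal inequality for nonnegative supermartingales gives
$${\rm Prob}\Big\{\sup_{l\ge k}\sum_{i=k}^l(m_i-\epsilon\alpha_i)\ge\epsilon\Big\}\le\exp\big(-\epsilon^2/(C\bar\tau_k)\big).$$
The right-hand side is summable in $k$. Consequently, almost surely, for every $\epsilon>0$, all large $k$ and all $l>k$,
$$V(x^l)\le V(x^k)+\epsilon-\sum_{i=k}^{l-1}\alpha_i\Big(\tfrac12\|\nabla V(x^i)\|^2-\epsilon\Big).\tag{2.10}$$

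Let $[c_1,c_2]$, with $c_1<c_2$, contain no critical value. Then $\|\nabla V\|$ is bounded away from zero on $X\cap\{c_1\le V\le c_2\}$. The increments of $V(x^k)$ tend to zero. So (2.10), with small $\epsilon$, rules out infinitely many upcrossings of $[c_1,c_2]$. By (B1), $V(x^k)$ converges. If the limit were not critical, then (2.10) and $\sum_k\alpha_k=\infty$ would give $V(x^l)\to-\infty$, which is impossible. $\Box$

**Theorem 2.2.** *Let (A1)–(A3) and (B1) hold, and suppose that*
$$\tau_k\log k\to0,\qquad k^{1-a}\tau_k^\kappa\to\infty.\tag{2.11}$$
*Then, almost surely, there is a bottom $A$ such that ${\rm dist}(x^k,A)\to0$. The set $A$ is compact and connected. The function $\Phi$ is constant on $A$ and strictly larger at all other points of $X$ near $A$. In particular, every cluster point of $\{x^k\}$ is a local minimizer of $\Phi$.*

**Proof.** Fix $\eta\in(0,\gamma/2)$ and apply Theorem 2.1 to each late stage, conditionally on its starting point. By (2.11), with probability tending to one, the stage contains an iterate within $3\tau_k$ of $\mathcal M(\tau_k,\eta)$. Hence, almost surely, infinitely many stages do.

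As $\eta\downarrow0$, the compact sets $\{x\in\mathcal W:\Phi(x)\le\min_{\mathcal W}\Phi+\eta\}$ decrease to the bottom of $\mathcal W$. Letting $\eta$ run through a null sequence and using Lemma 2.2, we find that almost surely some bottom $A$ contains a cluster point of $\{x^k\}$. Let $c$ be the value of $\Phi$ on $A$. Lemma 2.3 gives $V(x^k)\to c$.

For $x$ near $A$, the point $p(x)$ lies in the well of $A$. Hence
$$V(x)=\Phi(p(x))+\rho\|x-p(x)\|^2\ge c,$$
with equality only for $x\in A$. For each small $\delta>0$, the iterates therefore eventually avoid the compact shell $\{\delta\le{\rm dist}(\cdot,A)\le2\delta\}$. They come within $\delta$ of $A$ infinitely often, and their steps tend to zero. So they eventually stay within $\delta$ of $A$. $\Box$

**Remark 2.1.** Condition (2.11) holds for $\tau_k=N_k^{-t}$ with $0<t<(1-a)/\kappa$. It also holds for $\tau_k=(1+\log N_k)^{-2}$. With the latter choice, the algorithm uses no information about the dimension or the constants of the problem.

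We now turn to the variable $y$. Call $(\bar x,\bar y)$ *stationary* if it is a saddle point of the convex-concave function $\phi(x,y)+\rho\|x-\bar x\|^2$. Equivalently, $0\in\partial_x\phi(\bar x,\bar y)$ and $0\in\partial_y[-\phi](\bar x,\bar y)$. Let $\Lambda(\bar x)$ be the set of such *multipliers* $\bar y$. By the minimax theorem, $\Lambda(\bar x)$ is convex, and it is nonempty exactly when $\bar x$ is critical. As in [10], define the averaged iterate
$$\widetilde z^K=\Gamma_K^{-1}\sum_{k=1}^K\alpha_kz^k,\qquad\Gamma_K=\sum_{k=1}^K\alpha_k.$$

**Corollary 2.1.** *Let (A1)–(A3) and (2.11) hold.*

(a) *If $\bar x$ is a local minimizer of $\Phi$ and $\Lambda(\bar x)=\{\bar y\}$, then $(\bar x,\bar y)$ is a local minimax point. In particular, under (B1) and strict concavity of $\phi$ in $y$, almost surely every cluster point of $\{x^k\}$ gives a local minimax point.*

(b) *If there are finitely many stationary points, then almost surely $x^k\to\bar x$ and $\widetilde z^K\to(\bar x,\bar y)$ for some local minimax point $(\bar x,\bar y)$.*

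(c) *For Lebesgue almost every $v=(v_x,v_y)$, the function $\phi(x,y)-\langle v_x,x\rangle+\langle v_y,y\rangle$ has finitely many stationary points.*

**Proof.** (a) For $x\in X$, choose $y(x)$ such that $(p(x),y(x))$ is a saddle point of $\phi+\rho\|\cdot-x\|^2$. For $x$ near $\bar x$,
$$\phi(x,y(x))\ge V(x)\ge\Phi(p(x))\ge\Phi(\bar x)=\phi(\bar x,\bar y).$$
By continuity, every cluster point of $y(x)$ as $x\to\bar x$ belongs to $\Lambda(\bar x)$. So (1.2) holds with $h(\delta)=\sup_{\|x-\bar x\|\le\delta}\|y(x)-\bar y\|$.

(b) There are finitely many critical points, so (B1) holds and each bottom is a single point. Thus $x^k\to\bar x$ for a local minimizer $\bar x$. The set $\Lambda(\bar x)$ is convex and finite, so it is a singleton $\{\bar y\}$, and (a) applies.

Summing (2.2) gives, for all $x\in X$,
$$\sum_{k=1}^K\alpha_k\Big[\Phi(x^k)-e_k-\phi(x,y^k)-\tfrac\rho2\|x^k-x\|^2\Big]\le C+\sum_{k=1}^K\Big(\langle\chi_k,x^k-x\rangle+\tfrac12b_k^2\Big).$$
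We have $\sum_k\alpha_k/\Gamma_k^2<\infty$. By the martingale strong law, $\sum_{k\le K}\chi_k$ and $\sum_{k\le K}\langle\chi_k,x^k\rangle$ are $o(\Gamma_K)$ almost surely. Divide by $\Gamma_K$, and use Lemma 2.3 and concavity. Every cluster point $\widetilde y$ of $\widetilde y^K$ then satisfies
$$\Phi(\bar x)\le\phi(x,\widetilde y)+\tfrac\rho2\|x-\bar x\|^2\quad\text{for all }x\in X.$$
Taking $x=\bar x$ shows that $\widetilde y$ maximizes $\phi(\bar x,\cdot)$. Hence $\widetilde y\in\Lambda(\bar x)=\{\bar y\}$.

(c) For $u=(u_x,u_y)$, let $J(u)$ be the saddle point of $\phi+\rho\|x-u_x\|^2-\rho\|y-u_y\|^2$. The map $J$ is bounded, and it is Lipschitz by strong monotonicity. If $z$ is stationary for the perturbation $v$, then $u=z+v/(2\rho)$ solves $2\rho(u-J(u))=v$. For bounded $v$, these solutions lie in a bounded set. By the area formula [14], a Lipschitz map from a bounded subset of $\Re^{n+m}$ to $\Re^{n+m}$ takes almost every value finitely many times. $\Box$

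**Remark 2.2.** Some condition on the multipliers is needed. Let $\phi(x,y)=yx|x|-x^2/2$ on $[-1,1]^2$. Then $\Phi(x)=x^2/2$, whose only local minimizer is $0$. For any $\bar y$, choose $x\ne0$ with $\bar yx\le0$. Then $\phi(x,y)<0=\phi(0,\bar y)$ whenever $|y-\bar y|<1/2$. So this problem has no local minimax point.

## 3 Sharpness of the Noise Exponent

We show that the exponent $n$ in Theorem 2.2 is optimal under (B2). In the example below, the only exits from the critical point are channels whose width at temperature $\tau$ is nearly as small as $\tau$ in $n-1$ directions. Finding and crossing such a channel takes time nearly $\tau^{-n}$.

**Theorem 3.1.** *Let $n\ge1$ and $\tau_k=N_k^{-t}$ with $t>(1-a)/n$. There is a problem satisfying (A2), (A3) and (B2) with the following properties. The function $f$ is a polynomial, affine in $y$. The functions $\vartheta$ and $\omega$ are indicator functions, and the oracle returns exact gradients. The origin is not a local minimizer of $\Phi$, but from every starting point*
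$${\rm Prob}\{x^k\to0\}>0.$$

**Proof.** Write $x=(x_1,w)\in\Re\times\Re^{n-1}$. Because the perturbation is Gaussian, each $x^k$ with $k\ge2$ lies in any given open subset of ${\rm int}\,X$ with positive probability. We may therefore start the analysis at a late stage, in an open set of our choice.

**Case 1: $t\le1-a$.** Here $n\ge2$. In each stage $1/\tau\le T=\tau^{-n+\epsilon}$, where $\epsilon=n-(1-a)/t\in(0,n)$. Choose an integer $q\ge2n/\epsilon$, put $\delta=\epsilon/(16qn)$, and choose an integer $l>1/(2\delta)$. Let $X$ and $Y$ be the unit balls of $\Re^n$ and $\Re^{n-1}$, and let
$$f(x,y)=x_1^{2q}\langle y,w\rangle+\|w\|^{2q}-x_1^{2l}.$$
Then
$$\Phi(x)=x_1^{2q}\|w\|+\|w\|^{2q}-x_1^{2l}.$$
Since $\Phi(x_1,0)=-x_1^{2l}$, the origin is not a local minimizer.

Put $\theta=1/(8n)$ and $H(x)=x_1^2+\theta\|w\|^2$, and write $|x|_*=\sqrt{H(x)}$. Define the radii
$$\varrho_1=(3/\theta)^{1/(2q)}\tau^{1/(2q)},\qquad\varrho_2=\tau^{2\delta},\qquad\varrho_3=\tau^\delta.$$
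In late stages $\varrho_1\ll\varrho_2\ll\varrho_3$. On $\{|x|_*\le\varrho_3\}$ we have
$$x_1^{2l}=o(\tau),\qquad\|x-p_\lambda(x)\|\le2M\lambda=o(\tau),\qquad U=\Phi+o(\tau).$$
Let $\mathcal L=\tau\Delta-\langle\nabla U,\nabla\rangle$ be the generator of (2.5). Suppose that a stage starts with $|x^0|_*\le\varrho_2$, so that $|L_0|_*\le2\varrho_2$.

*Firstly, the diffusion returns to the inner ellipsoid.* If $P=(P_1,P_w)\in{\rm int}\,X$ and $v\in\partial\Phi(P)$, then Euler's relation gives
$$\langle\nabla H(P),v\rangle=(4q+2\theta)P_1^{2q}\|P_w\|+4q\theta\|P_w\|^{2q}-4lP_1^{2l}.$$
Taking $P=p_\lambda(x)$, we obtain $\langle\nabla H,\nabla U\rangle\ge\theta\|w\|^{2q}-o(\tau)$ on $\{|x|_*\le\varrho_3\}$. Also $\Delta H\le9/4$ and $\|\nabla H\|^2\ge4x_1^2$. Hence
$$\mathcal LH^{1/4}\le\tfrac14H^{-3/4}\Big[\tfrac94\tau-3\tau\frac{x_1^2}H-\theta\|w\|^{2q}+o(\tau)\Big].$$

Let $\varrho_1\le|x|_*\le\varrho_3$. If $x_1^2\ge0.9H$, the second term in the bracket is at most $-2.7\tau$. Otherwise $\|w\|\ge\varrho_1$, and the third term is at most $-3\tau$. So $\mathcal LH^{1/4}\le-\tau/C$ on this annulus.

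Let $S$ be the first time at which $|L_s|_*\notin(\varrho_1,\varrho_3)$. Dynkin's formula gives
$$\mathbb E|L_S|_*^{1/2}+\frac\tau C\,\mathbb E[S]\le(2\varrho_2)^{1/2}.$$
Since $\tau T\ge1$, with probability at least $1-C\tau^{\delta/2}$ we have $S\le T$ and $|L_S|_*\le\varrho_1$.

*Secondly, the diffusion does not find the exit.* Let $\Omega=\{|x|_*<\varrho_2/4\}$, let $S'$ be the exit time from $\Omega$, and put $\psi(x)=\mathbb E_x[e^{-S'/T}]$. Then $\mathcal L\psi=\psi/T$ in $\Omega$ and $\psi=1$ on $\partial\Omega$. So $\psi$ minimizes
$$\int_\Omega\big(\tau\|\nabla h\|^2+h^2/T\big)\,d\pi,\qquad\pi=e^{-U/\tau}dx,$$
among functions $h$ with boundary value $1$.

Compare $\psi$ with $h=\max\{8|x|_*/\varrho_2-1,0\}$, which is supported in the shell $\Sigma=\{\varrho_2/8\le|x|_*\le\varrho_2/4\}$. On $\Sigma$, either $|x_1|$ or $\|w\|$ is at least $\varrho_2/C$. In both cases $U\ge\varrho_2^{2q}\|w\|/C-o(\tau)$. Therefore $\pi(\Sigma)\le C(\tau/\varrho_2^{2q})^{n-1}$, and
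$$\int_\Omega\psi^2d\pi\le CT\tau\varrho_2^{-2}\pi(\Sigma)\le CT\tau^n\varrho_2^{-2qn}=C\tau^{3\epsilon/4}.$$

On $\{|x|_*\le2\varrho_1\}$ we have $|U|\le C\tau$ and ${\rm div}(e^{-U/\tau}\nabla\psi)\ge0$. Lemma A.4 gives
$$\sup_{|x|_*\le\varrho_1}\psi(x)^2\le C\varrho_1^{-n}\tau^{3\epsilon/4}\le C\tau^{\epsilon/2}.$$
Hence, from any point with $|x|_*\le\varrho_1$, the diffusion leaves $\Omega$ within time $T$ with probability at most $e\psi(x)\le C\tau^{\epsilon/4}$.

*Finally, we return to the iterates.* Combine the two estimates by the strong Markov property, and apply Proposition 2.1(b) and (c). With probability at least $1-C(\tau^{\delta/2}+\tau^{\epsilon/4}+\varepsilon_N)$,
$$\max_{k\le N}|x^k|_*\le\varrho_3+\sqrt\tau,\qquad|x^N|_*\le\varrho_2/4+\sqrt\tau\le2^{-2\delta t}\varrho_2.$$
The last quantity is the radius $\varrho_2$ of the next stage, so the argument can be repeated. The failure probabilities are summable over the stages. Starting from a sufficiently late stage, we conclude that $x^k\to0$ with positive probability.

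**Case 2: $t>1-a$.** Put $\varrho=(T\tau)^{1/4}$, which decreases by a fixed factor from one stage to the next. Choose an integer $l\ge1$ such that $T\varrho^{2l}\le\varrho^2$ in every stage. Let $X=[-1,1]^n$, $Y=\{0\}$ and $f=-x_1^{2l+1}+\|w\|^2$.

By Kolmogorov's inequality, with probability at least $1-2\varrho$, all partial sums of the perturbations of $x_1$ within a stage are at most $\varrho^{3/2}$ in absolute value. Suppose that this happens in a late stage that starts with $x_1\le-\varrho$. The map $s\mapsto s+\alpha(2l+1)s^{2l}$ is increasing on $[-1,0]$. So along any excursion into $(-\varrho,0]$, the drift contributes at most $CT\varrho^{2l}\le C\varrho^2$ and the noise at most $2\varrho^{3/2}$.

It follows that $x_1\le-\varrho+C\varrho^{3/2}$ throughout the stage. This implies the starting condition of the next stage. The failure probabilities are summable, so with positive probability $x_1^k<0$ for all large $k$.

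The critical values of $\Phi$ are $0$ and $-1$. If $x_1\le0$, then the first coordinate of $p(x)$ is nonpositive, and so $V(x)>0$ unless $x=0$. On the above event, Lemma 2.3 therefore forces $V(x^k)\to0$ and $x^k\to0$ almost surely. The origin is not a local minimizer. $\Box$

**Remark 3.1.** For $\tau_k=N_k^{-t}$, the series $\sum_k\alpha_k\tau_k^n$ diverges in the range of Theorem 2.2 under (B2), and converges in the range of Theorem 3.1. The perturbations have summable variances exactly when $t>1-a$. That familiar regime thus fails on some polynomial in every dimension.

## 4 Some discussion

For tame weakly convex-concave problems on compact domains, we have shown that perturbed SAPS reaches local minimizers of the max-function without any nondegeneracy assumption, and we have identified the sharp exponent for the decay of the noise. The exponent depends on the dimension of $x$ and not on that of $y$. The limit is in general a connected set rather than a point. It gives a local minimax point wherever the multiplier is unique.

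Several questions remain open. We have not decided the boundary case $t=(1-a)/n$, and we do not know whether $2n-1$ is the right exponent under (B1) alone. The restriction $a>8/9$ and the stagewise constant parameters come from our proofs and may be unnecessary. It would also be interesting to know when the oracle's own noise can replace the Gaussian perturbation.

## Appendix

**Lemma A.1** (Föllmer's inequality; see [21]). *Let $W$ be a standard Brownian motion with respect to some filtration, and let $h$ be progressively measurable. The law of $W+\int_0^\cdot h_s\,ds$ on $[0,T]$ has relative entropy at most $\frac12\mathbb E\int_0^T\|h_s\|^2ds$ with respect to Wiener measure.*

**Lemma A.2** (see [2]). *Let $\nabla U$ be Lipschitz and let $\pi=e^{-U/\tau}dx$ be finite. The diffusion (2.5) is symmetric with respect to $\pi$, with Dirichlet form $\tau\int\langle\nabla h,\nabla h'\rangle d\pi$ on $H^1(\pi)$. Suppose that $L_0$ has a density in $L^2(\pi)$. Then $\nu=\mathbb E\int_0^\infty e^{-s/T}\mathbf 1\{L_s\in\cdot\}ds$ has a density $u\in H^1(\pi)$ with respect to $\pi$, and*
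$$\tau\int\langle\nabla u,\nabla h\rangle d\pi+\frac1T\int uh\,d\pi=\mathbb E[h(L_0)]\quad\text{for all }h\in H^1(\pi).\tag{A.1}$$

**Lemma A.3** ([17, Lemmas 7.12 and 7.16]). *Let $Q\subset\Re^n$ be convex with diameter at most $8\tau$, and let $S\subset Q$ have volume at least $\tau^n/C_0$. For $r=2+2/n$ and $h\in H^1(Q)$,*
$$\Big(\frac1{|Q|}\int_Q|h-h_S|^rdx\Big)^{1/r}\le C(n,C_0)\,\tau^{1-n/2}\|\nabla h\|_{L^2(Q)}.$$

**Lemma A.4** ([17, Theorem 8.17], after a linear change of variables). *Let $|\cdot|_*$ be a fixed Euclidean norm. Suppose that $\psi\ge0$ satisfies ${\rm div}(\sigma\nabla\psi)\ge0$ on $\{|x|_*<2\varrho\}$, where $1/C_0\le\sigma\le C_0$. Then*
$$\sup_{|x|_*\le\varrho}\psi^2\le C\varrho^{-n}\int_{|x|_*<2\varrho}\psi^2dx,$$
*where $C$ depends only on $n$, $C_0$ and the norm.*

**Lemma A.5.** *Let (A2) and (B2) hold. Then (B1) holds. Moreover, any two points in one component of a set $\{x\in X:\Phi(x)<c\}$ can be joined within that set by a path whose length is bounded independently of the points and of $c$.*

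**Proof.** We use standard properties of definable sets [25]. The function $V$ is definable and $C^1$. Its critical set has finitely many components, each connected by piecewise $C^1$ arcs, and $V$ is constant on each of them. This gives (B1).

By definable triviality, the values of $c$ split into finitely many definable classes. Within each class, the sublevel sets are the images of one triangulated set under a definable family of homeomorphisms. Transporting polygonal paths gives a definable family of paths in $X$ that join any two points of a component. In such a family, the number of monotone pieces of each coordinate is uniformly bounded. Since $X$ is bounded, so are the lengths. $\Box$
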